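# LOWER BOUNDS FOR NODE-SELECTION ALGORITHMS FOR THE PRIZE-COLLECTING ASYMMETRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rizhenko, Neznakhina, and Khachay approximate the Prize-Collecting Asymmetric Traveling Salesman Problem by selecting a set of nodes and passing the induced instance to an $\alpha$-approximation algorithm for the Asymmetric Traveling Salesman Problem. If the guarantee of this subroutine is relative to the Held–Karp bound, the resulting ratio is $\alpha+1$, and a known refinement gives $\alpha+1/2+O(1/\alpha)$. We prove lower bounds for arbitrary selection rules, with the subroutine charged its worst-case guarantee. For each $\alpha\ge1$, we construct an instance on which every selection has ratio above $\alpha+1/12$ with respect to the standard linear relaxation. With respect to the optimum, no polynomial-time rule attains $\alpha+\kappa_1$, unless P=NP. If the guarantee of the subroutine is only relative to an optimal tour, no polynomial-time rule attains $(1+\kappa_2)\alpha$, unless P=NP. The constants $\kappa_1,\kappa_2>0$ do not depend on $\alpha$. Thus, if P≠NP, the best additive loss of the method is $\Theta(1)$ for the first kind of subroutine and $\Theta(\alpha)$ for the second.

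**Keywords:** Prize-Collecting Traveling Salesman Problem, Held–Karp relaxation, Black-box reduction, Lower bound.

## 1. Introduction

In the Prize-Collecting Traveling Salesman Problem, which goes back to E. Balas [1], a route may leave a city out at the price of a penalty. We consider its asymmetric version without a profit quota (PCATSP). The objective is the length of the route plus the penalties paid.

A solution involves two decisions: which cities to visit, and in what order. The second one is an instance of the Asymmetric Traveling Salesman Problem (ATSP). It is therefore natural to make the first decision separately and leave the second to an ATSP algorithm. We ask how much accuracy this separation must lose.

### 1.1. Related work

Three lines of research lead to this question.

The first concerns the ATSP. O. Svensson, J. Tarnawski, and L. Végh [22] obtained a constant ratio, which was lowered to $22+\varepsilon$ and $17+\varepsilon$ by V. Traub and J. Vygen (see [23]), below $14.7$ by J. Vygen [25], and to about $12.26$ by M. Hajiaghayi and C. Yun [10]. All these guarantees are *LP-relative*: they compare the tour with the Held–Karp bound. The integrality gap of that bound is at least $2$ [4], and ratios below $75/74$ are NP-hard to attain [11].

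The second concerns reductions. D. Bienstock et al. [2] select the nodes whose values in a linear relaxation reach a threshold. K. Rizhenko, K. Neznakhina, and M. Khachay [19] carried this method over to digraphs and derived the ratio $\alpha+1$ from an LP-relative $\alpha$-approximation for the ATSP. The random threshold of M. Goemans [9] improves this to $1/(1-e^{-1/\alpha})$. Stronger methods exist in the symmetric case (see, e.g., [3]), whereas [25] lists the PCATSP among the problems whose best guarantee comes from a black-box reduction. For the path versions of the TSP and ATSP, more elaborate reductions lose only an arbitrarily small $\varepsilon$ [24, 15].

The third concerns the difficulty added by penalties. The closest result we know is due to J. Könemann et al. [14], who showed that penalties raise the integrality gap for Steiner forest from $2$ to at least $9/4$. We know of no earlier bound showing that node selection must lose a constant for every $\alpha$. The ATSP bounds [4, 11] do not give one directly, since on an ATSP instance the right selection is the whole node set.

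### 1.2. Our contribution

We consider all algorithms that select a node set and return the tour found on it by an $\alpha$-approximate subroutine, which is charged its worst-case guarantee. For each $\alpha\ge 1$ (rational in the hardness results), we prove the following.

(i) With an LP-relative subroutine, no selection attains the ratio $\alpha+1/12$ with respect to the relaxation used in [19]. This holds regardless of running time (Theorem 2).

(ii) A different relaxation cannot remove the loss. Unless P=NP, no polynomial-time selection attains $\alpha+\kappa_1$ with respect to the optimum (Theorem 3).

(iii) If the subroutine is not assumed to be LP-relative, no polynomial-time selection attains $(1+\kappa_2)\alpha$, unless P=NP (Theorem 4). For the rule of [19], the ratio is then at least $2\alpha$ (Proposition 1).

Here $\kappa_1$ and $\kappa_2$ are positive absolute constants. They are very small, and we do not optimize them. The abstract of [19] announces the ratio $\alpha+1$ for any $\alpha$-approximation, while its theorems assume an LP-relative one. By (iii), that assumption is necessary.

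Our bounds concern the method and not the approximability of the PCATSP itself. They do not cover algorithms that modify the graph before calling the subroutine or improve its tour afterwards.

Section 2 formalizes the question, and Section 3 recalls the results we use. Section 4 describes the constructions, and Section 5 proves the bounds. Section 6 lists open questions.

## 2. Problem statement

An instance consists of a complete digraph $G=(V,A)$, costs $c\colon A\to\mathbb R_+$ satisfying the triangle inequality, and penalties $\pi\colon V\to\mathbb R_+$. As in [19], a solution is either the empty walk or a closed walk through at least two nodes. The minimum of its length plus the penalties of the unvisited nodes is denoted by $\mathrm{PCATSP}^*$.

All circulations below are non-negative. For a circulation $x$, let $x[S]$ be the flow entering the node set $S$, which equals the flow leaving it. We write $x[v]$ for $x[\{v\}]$.

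For $U\subseteq V$, let $\mathrm{ATSP}(U)$ be the optimal tour length on $U$. The Held–Karp bound $\mathrm{LP}(U)$ is the minimum cost of a circulation $x$ on $U$ with $x[S]\ge1$ for all $\varnothing\ne S\subsetneq U$. Both values are zero if $|U|\le1$. Put

$$\Phi_\alpha(U)=\alpha\cdot\mathrm{LP}(U)+\pi(V\setminus U),\qquad \Psi_\alpha(U)=\alpha\cdot\mathrm{ATSP}(U)+\pi(V\setminus U).$$

These are the costs guaranteed by selecting $U$ and calling an LP-relative or an ordinary $\alpha$-approximation, respectively (see also Remark 2). The node set of an optimal walk satisfies $\Phi_\alpha(U)\le\Psi_\alpha(U)\le\alpha\cdot\mathrm{PCATSP}^*$. The question is how closely the factor $\alpha$ can be approached by an efficient rule, or certified by the linear relaxation.

## 3. Preliminaries

For distinct nodes $u,v$, the relaxation $\text{PCATSP-LP}_{u,v}$ of [19] minimizes $c(x)+\sum_w\pi_w(1-y_w)$ over circulations $x$ and vectors $y\in[0,1]^V$ with $y_u=y_v=1$, subject to

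$$x[S]\ge1\quad(|S\cap\{u,v\}|=1),\qquad x[S]\ge y_w\quad(w\in S\subseteq V\setminus\{u,v\}).\tag{3.1}$$

Let $\text{PCATSP-LP}^*$ be the minimum of $\pi(V)$ and the optimal values of these programs. The following upper bound combines [19] and [9].

**Theorem 1.** *For $\alpha\ge1$, one can find in polynomial time a set $U$ with*

$$\Phi_\alpha(U)\le\frac{\text{PCATSP-LP}^*}{1-e^{-1/\alpha}}\le\Big(\alpha+\frac12+\frac1{12\alpha}\Big)\,\text{PCATSP-LP}^*.$$

Indeed, by splitting off as in [19], the set $U=\{w: y_w\ge\theta\}$ satisfies $\mathrm{LP}(U)\le c(x)/\theta$. One then averages over $\theta\in[e^{-1/\alpha},1]$.

We specify instances by *networks*, that is, strongly connected digraphs with non-negative arc costs and a root $r$. The costs in $G$ are the shortest-path distances. A node is *mandatory* if its penalty exceeds all the bounds claimed for the instance. Hence, only sets $U$ containing all mandatory nodes need to be considered. The root is always mandatory.

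A circulation $z$ in the network *serves* $U\ni r$ if $z[S]\ge1$ whenever $r\notin S$ and $S\cap U\ne\varnothing$. Replacing the arcs of an optimal solution on $U$ by shortest paths, we obtain the following.

**Lemma 1.** *Every set $U\ni r$ is served by a circulation of cost $\mathrm{LP}(U)$ and by an integer circulation of cost $\mathrm{ATSP}(U)$.*

The hardness proofs use four known results. We write $[n]=\{1,\dots,n\}$.

**Fact 1** (expanders; see [17, 5]). *There is an absolute integer $\Delta\ge1$ such that, for each $n$, one can construct in time polynomial in $n$ a loopless $n$-vertex multigraph of maximum degree at most $\Delta$ in which every set $X$ of at most $n/2$ vertices has at least $|X|$ outgoing edges.*

A *unique game* is a loopless multigraph with a permutation $\rho_e$ of $[R]$ for each edge $e=(g,h)$. A labeling $\lambda$ of its vertices satisfies $e$ if $\rho_e(\lambda(g))=\lambda(h)$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

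**Fact 2** (consequence of the 2-to-2 Games Theorem [6, 13]). *For each $\eta>0$, there is $R$ such that it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\eta$.*

**Fact 3.** *For each integer $q\ge2$ and each $\varepsilon>0$, there is an integer $B$ with the following property. For every $R$, one can assign to each $X\subseteq[q]^R$ a list of at most $B$ coordinates, compatibly with permutations of coordinates, so that sets $X,Y$ of densities $\mu,\mu'$ with disjoint lists satisfy*

$$\Pr[x\in X,\ y\in Y]\le(\mu\mu')^{2/3}+\varepsilon.$$

*Here $x$ is uniform, and $y$ is obtained from $x$ by resampling each coordinate independently with probability $1/2$.*

This is [7, Theorem 3.1], with the lists formed by the coordinates of large low-degree influence. The Gaussian quantity in that theorem is at most $(\mu\mu')^{2/3}$ by hypercontractivity [16].

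**Fact 4** (assignment testers [5, Section 9]). *There are an absolute constant $\gamma\in(0,1]$ and a polynomial-time algorithm that turns a nondeterministic Boolean circuit into a non-empty CNF formula, with three distinct variables per clause, over the input bits and auxiliary bits. Every accepted input extends to a satisfying assignment. If some input is accepted and an assignment violates a fraction $\zeta$ of the clauses, then its input part is within relative Hamming distance $\zeta/\gamma$ of an accepted input.*

The result in [5] concerns deterministic circuits and constraints of bounded size. To obtain the form above, treat the witness as part of the input, and repeat the original input bits equally often until they make up at least half of it. Apply the tester, identify the repeated bits, and convert the constraints into clauses. Only constant factors are lost.

## 4. Hard instances

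### 4.1. The Fibonacci network

Let $F_0=0$, $F_1=1$, and $F_{j+1}=F_j+F_{j-1}$. Fibonacci values are known to occur in extreme points of the symmetric subtour polytope [18]. We use them to make the relaxation gain a full unit of cost by skipping a very small fraction of one node.

**Construction $H_n$** ($n\ge3$)

1. Take the nodes $r=u_0,u_1,\dots,u_n$ and $v_1,\dots,v_{n-1}$.
2. For $j\in[n-1]$, add the *heavy* arcs $(u_j,v_j)$, $(v_j,u_{j+1})$ and the *light* arcs $(r,v_j)$, $(v_j,u_j)$, $(u_j,u_{j-1})$, all of index $j$.
3. Add the heavy arc $(u_n,r)$ of index $n-1$.
4. Give the cost $F_j$ to each arc entering $u_j$, and zero to the other arcs.
5. Give $u_n$ the penalty $\alpha$, and make all other nodes mandatory.

### 4.2. The network of a linear system

Put $D=3\Delta+3$. By a *system* we mean a family of equations

$$\sum_{j\in J_i}\xi_j=\beta_i\qquad(i\in I)\tag{4.1}$$

in variables $\xi_j$, $j\in J$, with integers $1\le\beta_i\le|J_i|$, in which each variable occurs at least once and at most $D$ times. The error of a vector $\xi$ is

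$$\operatorname{err}(\xi)=\sum_{i\in I}\Big|\sum_{j\in J_i}\xi_j-\beta_i\Big|.$$

We represent each occurrence of a variable by a two-node directed version of the exclusive-or gadget familiar from Hamiltonicity reductions (cf. [8]).

**Construction $H$**

1. Take a root $r$. For each occurrence $o=(i,j)$, where $j\in J_i$, take nodes $u_o,v_o$ and arcs $(v_o,u_o)$, $(u_o,r)$.
2. For each variable $j$ with occurrences $o_1,\dots,o_l$, add nodes $b_j,b'_j$ and the *cycle of $j$*,
$$r\to b_j\to u_{o_1}\to v_{o_1}\to\dots\to u_{o_l}\to v_{o_l}\to b'_j\to r.$$
3. For each equation $i$, add $\beta_i$ *counter* nodes. Each of them has an arc from $r$ and an arc to $v_o$ for every occurrence $o$ in equation $i$.
4. Let $\mathcal S$ consist of all sets $\{u_o\}$, $\{v_o\}$, $\{u_o,v_o\}$ and the singletons of the counters. Make their nodes mandatory.

Note that $|\mathcal S|\le4D|J|$. The costs and the remaining penalties are chosen in Section 5.

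### 4.3. The system of a family of tests

Our systems come from the expander replacement of C. Papadimitriou and M. Yannakakis [17]. A *test* reads at most three distinct Boolean unknowns, called *bits*, and has a set of allowed patterns. Its positions are called *slots*. We require that each slot takes both values among the allowed patterns.

Introduce a variable $\xi_{\tau,\theta}$ for each test $\tau$ and allowed pattern $\theta$. For a slot $\sigma$ of $\tau$, let $\xi^1_\sigma$ and $\xi^0_\sigma$ be the sums of the variables of $\tau$ whose patterns have $1$ and $0$ in this slot, respectively. For each bit, place an arbitrarily oriented expander from Fact 1 on the slots reading it. Impose the equations

$$\sum_\theta\xi_{\tau,\theta}=1\quad\text{for each test }\tau,\tag{4.2}$$

$$\xi^1_\sigma+\xi^0_{\sigma'}=1\quad\text{for each expander edge }(\sigma,\sigma').\tag{4.3}$$

They have the form (4.1), and each variable occurs at most $D-2$ times. An assignment of the bits that passes all tests gives a $0/1$ solution, in which the observed patterns have value $1$.

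## 5. Lower bounds

### 5.1. The bound with respect to the relaxation

**Lemma 2.** *The instance $H_n$ satisfies*

$$\mathrm{LP}(V)\ge F_{n+2}-1,\qquad \mathrm{LP}(V\setminus\{u_n\})\ge F_{n+2}-2,\qquad \text{PCATSP-LP}^*\le F_{n+2}-2+\frac{\alpha}{F_n}.$$

P r o o f. Recall that $F_1+\dots+F_n=F_{n+2}-1$. The cost of a circulation $z$ can be written in two ways:

$$c(z)=\sum_{j=1}^nF_j\,z[u_j]=\sum_{j=1}^{n-1}\big(F_j\,z[v_j]+F_{j-1}\,z[\{u_j,v_j\}]\big).\tag{5.1}$$

To check the second expression, count outgoing arcs. The arcs $(v_j,u_{j+1})$, $(v_j,u_j)$, $(u_j,u_{j-1})$ receive the coefficients $F_j+F_{j-1}$, $F_j$, $F_{j-1}$, respectively, and the other arcs receive zero.

If $z$ serves $V$, the first expression is at least $F_{n+2}-1$. If $z$ serves $V\setminus\{u_n\}$, the second is at least $F_2+\dots+F_n=F_{n+2}-2$. By Lemma 1, the first two inequalities follow.

Next, put $d_j=F_{n-j}/F_n$ for $0\le j\le n$. This sequence is non-increasing, $d_0=1$, $d_n=0$, and $d_{j-1}=d_j+d_{j+1}$. Let $x$ equal $1-d_j$ on the heavy arcs of index $j$ and $d_j$ on the light ones.

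For $j\in[n-1]$, the inflow and outflow of $v_j$ and the outflow of $u_j$ equal $1$. The inflow of $u_j$ is $(1-d_{j-1})+d_j+d_{j+1}=1$. The inflow and outflow of $u_n$ equal $1-1/F_n$. Thus, $x$ is a circulation, and $c(x)=F_{n+2}-2$ by (5.1).

We claim that $x$ serves $V\setminus\{u_n\}$. Let $S$ avoid $r$ and contain a node other than $u_n$. Take the least $j$ such that $S$ meets $\{u_j,v_j\}$. If $u_j\in S$, the light arc $(u_j,u_{j-1})$ leaves $S$; otherwise, $(v_j,u_j)$ does. This arc carries $d_j$. In addition, the heavy path $u_j,v_j,u_{j+1},\dots,u_n,r$ leaves $S$ along an arc carrying at least $1-d_j$. Hence, $x[S]\ge1$.

Therefore, $x$ satisfies (3.1) for the pair $r,u_1$, with $y_{u_n}=1-1/F_n$ and all other $y_w=1$. This gives the third inequality. Lemma 2 is proved. □

**Theorem 2.** *For each $\alpha\ge1$, there is an instance with $O(1+\log\alpha)$ nodes such that*

$$\Phi_\alpha(U)>\Big(\alpha+\frac1{12}\Big)\,\text{PCATSP-LP}^*\quad\text{for every }U\subseteq V.$$

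P r o o f. Take $H_n$ for the least $n$ with $F_n\ge3\alpha/2$. Then $n\ge3$ and $F_n\le2F_{n-1}<3\alpha$, so $d=\alpha/F_n$ lies in $[1/3,2/3]$. Put $L=F_{n+2}-2+d$. By Lemma 2 and the inequality $F_{n-1}\le 2F_n/3$,

$$\text{PCATSP-LP}^*\le L<2F_n+F_{n-1}\le\frac83F_n.$$

Only $V$ and $V\setminus\{u_n\}$ contain all mandatory nodes. For both sets, Lemma 2 gives

$$\Phi_\alpha(U)\ge\alpha(F_{n+2}-1)=\alpha L+d(1-d)F_n\ge\alpha L+\frac29F_n>\Big(\alpha+\frac1{12}\Big)L.$$

Theorem 2 is proved. □

### 5.2. The bound with respect to the optimum

We first show that cheap circulations in $H$ encode approximate solutions of the system, with constants independent of its size. For a circulation $z$, write $s(S)=z[S]-1$ and $s(\mathcal S)=\sum_{S\in\mathcal S}s(S)$. Let $t_j$ and $t'_j$ be the flows on the arcs of the cycle of $j$ that leave $b_j$ and enter $b'_j$, respectively.

**Lemma 3.** (a) *Each $0/1$ solution $\xi$ of (4.1) gives a closed walk through $r$ that enters each set of $\mathcal S$ exactly once and visits each of $b_j,b'_j$ exactly $1-\xi_j$ times.*

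(b) *Let $z$ be a circulation with $s(S)\ge0$ for all $S\in\mathcal S$, and put $\xi_j=\max\{0,1-t_j\}$. Then*

$$\operatorname{err}(\xi)\le D\,s(\mathcal S),\qquad\sum_j|t_j-t'_j|\le s(\mathcal S).$$

*This remains true if $H$ is extended by nodes and arcs, provided that no new arc meets a set of $\mathcal S$.*

P r o o f. (a) Take the cycle of each variable equal to $0$. For each occurrence $o$ of a variable equal to $1$, take the cycle $r\to a\to v_o\to u_o\to r$, where $a$ is a counter of the equation containing $o$. By (4.1), each counter can be used exactly once. The union of these cycles is the required walk.

(b) Consider an occurrence $o$ of $j$. Let $p$ and $p'$ be the flows on the arcs of the cycle of $j$ entering $u_o$ and leaving $v_o$. Let $g$ be the flow on $(v_o,u_o)$, and let $h_o$ be the flow from the counters to $v_o$. Then

$$z[u_o]=p+g,\qquad z[v_o]=p'+g,\qquad z[\{u_o,v_o\}]=p+h_o.$$

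Hence, $|p-p'|\le s(u_o)+s(v_o)$ and $h_o=1-p+s(\{u_o,v_o\})$.

Let $s_j$ be the sum of $s(S)$ over the three sets of every occurrence of $j$. Summing along the cycle, we obtain $|t_j-t'_j|\le s_j$ and $|h_o-(1-t_j)|\le s_j$. Since $h_o\ge0$, also $|h_o-\xi_j|\le s_j$.

The sum of $h_o$ over the occurrences in equation $i$ is $\beta_i+\sum_a s(a)$, where $a$ runs over its counters. Thus, this equation has error at most $\sum_{j\in J_i}s_j+\sum_a s(a)$. It remains to sum over $i$. Lemma 3 is proved. □

**Lemma 4.** *Let a system contain (4.2)–(4.3), and let $\xi\ge0$. For each bit, let $f$ be the lower median of the numbers $\xi^1_\sigma$ over the slots reading it. Denote by $f_\sigma$ this value for the bit read by $\sigma$. Then*

$$Z:=\sum_\sigma|\xi^1_\sigma-f_\sigma|\le3\Delta\operatorname{err}(\xi).$$

P r o o f. Fix a bit. For $t>f$, the set $\{\sigma:\xi^1_\sigma>t\}$ contains at most half of its slots. For $t<f$, the complement does. Applying Fact 1 to these sets and integrating over $t$, we see that $Z$ is at most the sum of $|\xi^1_\sigma-\xi^1_{\sigma'}|$ over all expander edges. Further,

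$$|\xi^1_\sigma-\xi^1_{\sigma'}|\le|\xi^1_\sigma+\xi^0_{\sigma'}-1|+|\xi^1_{\sigma'}+\xi^0_{\sigma'}-1|.$$

The first term is the error of an equation (4.3). The second is the error of an equation (4.2), and each such equation is charged at most $3\Delta$ times. Lemma 4 is proved. □

To make the loss independent of $\alpha$, we need instances in which a walk saves a fraction $\Theta(1/\alpha)$ of its length by skipping a fraction $O(1/\alpha)$ of the optional nodes. They must be hard to distinguish from instances in which a comparable saving, even a fractional one, requires skipping a constant fraction. We obtain them from the noise test of [12].

**Theorem 3.** *There is an absolute constant $\kappa_1>0$ such that, for each rational $\alpha\ge1$, it is NP-hard to distinguish the following cases, given an instance and a number $L>0$:*

$$\mathrm{PCATSP}^*\le L;\qquad\qquad\Phi_\alpha(U)>(\alpha+\kappa_1)L\ \text{ for every }U\subseteq V.$$

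*Consequently, unless P=NP, no polynomial-time algorithm always finds a set $U$ with $\Phi_\alpha(U)\le(\alpha+\kappa_1)\,\mathrm{PCATSP}^*$.*

P r o o f. The second claim follows from the first, because $\Phi_\alpha(U)$ is computable in polynomial time.

Put $q=\lceil2^{16}\alpha\rceil$ and $\varepsilon=1/(96q)$. Take $B$ from Fact 3 and a unique game from Fact 2 with $\eta=\varepsilon/B^2$.

*The instance.* The bits are the pairs $(g,x)$, where $g$ is a vertex of the game and $x\in[q]^R$. Let $\Omega$ consist of all triples $(x,x',T)$ with $x,x'\in[q]^R$ and $T\subseteq[R]$. For each edge $e=(g,h)$ and each triple, define $y$ by $y_{\rho_e(i)}=x_i$ for $i\in T$ and $y_{\rho_e(i)}=x'_i$ otherwise. Create a test that reads $(g,x)$ and $(h,y)$ and allows all four patterns. Let $m$ be the total number of tests.

For each edge and each of its two ends, add to (4.2)–(4.3) the equation

$$\sum_\sigma\xi^1_\sigma=|\Omega|/q,\tag{5.2}$$

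where $\sigma$ runs over the $|\Omega|$ slots belonging to this end of this edge. We obtain a system with $4m$ variables. Call a variable *marked* if its pattern is not $00$, and put $\operatorname{gain}(\xi)=\sum_\tau\xi_{\tau,11}$.

Build the network $H$ and put $K=5\Delta D$. The cost of an arc is $K$ times the number of sets of $\mathcal S$ it enters. For each variable $j$ with pattern $11$, add $1$ to the cost of the arc leaving $b_j$. The node $b_j$ has penalty $1152\alpha/q$ if $j$ is marked. The other nodes $b_j$ and all nodes $b'_j$ have zero penalty. Put

$$L_0=K|\mathcal S|+m\le(16KD+1)m,\qquad L=L_0-\frac m{8q}.$$

*Games of value at least $1/3$.* Take an optimal labeling $\lambda$, and set the bit $(g,x)$ to $1$ exactly when $x_{\lambda(g)}=1$. The resulting $0/1$ vector satisfies (5.2) as well. At most $2m/q$ marked variables equal $1$. On a satisfied edge, the pattern $11$ occurs with frequency at least $1/(2q)$, so the gain is at least $m/(6q)$. By Lemma 3(a) and the choice of $q$,

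$$\mathrm{PCATSP}^*\le L_0-\frac m{6q}+\frac{2304\,\alpha m}{q^2}\le L.$$

*Games of value at most $\eta$.* We claim that every $\xi\in[0,1]^J$ with $\nu$ non-zero marked variables satisfies

$$\operatorname{gain}(\xi)\le\frac m{12q}+\frac{1152\,\nu}q+5\Delta\operatorname{err}(\xi).\tag{5.3}$$

Let $f_g(x)\in[0,2]$ be the median of Lemma 4 for the bit $(g,x)$. Let $\mu_g(t)$ be the density of $\{x: f_g(x)>t\}$. Since $\xi_{\tau,11}\le\xi^1_\sigma$ for both slots of $\tau$,

$$\operatorname{gain}(\xi)\le Z+\sum_\tau\min\{f_g(x),f_h(y)\}=Z+m\int_0^2\Pr_\tau[f_g(x)>t,\ f_h(y)>t]\,dt.\tag{5.4}$$

Fix $t$, and assign to each vertex $g$ the list of the set $\{f_g>t\}$ from Fact 3. Call an edge $e=(g,h)$ exceptional if $\rho_e$ maps some element of the list of $g$ into the list of $h$. Choosing labels at random from the lists shows that the fraction of exceptional edges is at most $\eta B^2=\varepsilon$.

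Apply Fact 3 to the other edges, and use $(\mu\mu')^{2/3}\le(\mu^{4/3}+\mu'^{4/3})/2$. The integrand in (5.4) is then at most $\mathbb E\,\mu_g(t)^{4/3}+2\varepsilon$, where $g$ is a random end of a random edge. Hence, the integral is at most

$$\mathbb E\big[\mu_g(0)^{1/3}\,\bar f_g\big]+4\varepsilon,$$

where $\bar f_g=\int_0^2\mu_g(t)\,dt$ is the mean of $f_g$.

For an end $g$ of an edge, $|\Omega|\bar f_g$ is the sum of $f_\sigma$ over the slots in (5.2). Therefore,

$$\mathbb E\max\{0,\ \bar f_g-1/q\}\le\frac{\operatorname{err}(\xi)+Z}{2m}.$$

At most $2\nu$ slots have $\xi^1_\sigma>0$. By the definition of the median, at most $4\nu$ of the $2m$ slots have $f_\sigma>0$. Thus, $\mathbb E\,\mu_g(0)\le2\nu/m$. By concavity of the cube root, (5.4) now gives

$$\operatorname{gain}(\xi)\le\frac mq\Big(\frac{2\nu}m\Big)^{1/3}+4\varepsilon m+\frac{\operatorname{err}(\xi)+3Z}2.$$

Inequality (5.3) follows from Lemma 4, the choice of $\varepsilon$, and the bound $a^{1/3}\le1/24+576a$ for $a\ge0$.

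Now let $U$ contain the mandatory nodes. Take $z$ of cost $\mathrm{LP}(U)$ from Lemma 1 and $\xi$ from Lemma 3(b). If $b_j\in U$, then $t_j=z[b_j]\ge1$ and $\xi_j=0$. Hence, $\pi(V\setminus U)\ge1152\alpha\nu/q$. Since $t_j\ge1-\xi_j$ and $K\,s(\mathcal S)\ge5\Delta\operatorname{err}(\xi)$, inequality (5.3) yields

$$\mathrm{LP}(U)\ge L_0+K\,s(\mathcal S)-\operatorname{gain}(\xi)\ge L_0-\frac m{12q}-\frac{1152\,\nu}q.$$

As $q\le2^{17}\alpha$, we conclude that

$$\Phi_\alpha(U)\ge\alpha\Big(L_0-\frac m{12q}\Big)=\alpha L+\frac{\alpha m}{24q}>(\alpha+\kappa_1)L,\qquad\text{where }\ \kappa_1=\frac{2^{-22}}{16KD+1}.$$

Theorem 3 is proved. □

### 5.3. Subroutines that are not LP-relative

We begin with threshold rules.

**Proposition 1.** *For each $\varepsilon>0$, there is an instance with two mandatory nodes in which every optimal solution of every $\text{PCATSP-LP}_{u,v}$ has $y\equiv1$, while $\mathrm{ATSP}(V)\ge(2-\varepsilon)\,\mathrm{PCATSP}^*$. Thus, every threshold in $(0,1]$ selects $V$, and $\Psi_\alpha(V)\ge(2-\varepsilon)\alpha\cdot\mathrm{PCATSP}^*$.*

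P r o o f. By [4], there is an ATSP instance with $\mathrm{LP}(V)=1$ and $\mathrm{ATSP}(V)>2-\varepsilon$. We may assume that it has two nodes $r,r'$ at distance zero in both directions. By LP duality, there are weights $\omega_S\ge0$ on the non-empty sets $S\subseteq V\setminus\{r\}$ such that $\sum_S\omega_S=1$ and $c(x)\ge\sum_S\omega_S\,x[S]$ for every circulation $x$.

Choose a node $w(S)$ in each $S$. Make $r,r'$ mandatory, and give every other node $w$ the penalty $\eta+\sum_{S:\,w(S)=w}\omega_S$, where $\eta>0$ is small.

For any pair $u,v$, constraints (3.1) applied to $S$ or its complement give

$$x[S]\ge\min\{y_{w(S)},y_r\}\ge1-(1-y_{w(S)})-(1-y_r).$$

Hence, the objective is at least $1+\eta\sum_w(1-y_w)$. The value $1$ is attained with $y\equiv1$, so all optimal solutions have $y\equiv1$. On the other hand, the walk through $r,r'$ alone costs at most $1+\eta|V|$. Proposition 1 is proved. □

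For arbitrary rules, a gap statement like Theorem 3 is not enough, because $\Psi_\alpha(U)$ is itself hard to evaluate. Instead, we extract information from the set $U$. The counting of ports below was suggested by the induced matchings of I. Ruzsa and E. Szemerédi [20]. The pruning argument is the one used for P-selective sets [21].

**Theorem 4.** *There is an absolute constant $\kappa_2>0$ such that, for each rational $\alpha\ge1$, no polynomial-time algorithm always finds a set $U$ with*

$$\Psi_\alpha(U)\le(1+\kappa_2)\,\alpha\cdot\mathrm{PCATSP}^*,\tag{5.5}$$

*unless P=NP.*

P r o o f. Put $C_1=36D+3$, $C_2=8\Delta D/\gamma+2$, and $\kappa_2=1/(12C_1C_2)$. Fix a multiple $k$ of $3$ with $k>12\alpha C_1$.

Suppose that such an algorithm exists. We show how to discard, in polynomial time, one of any $k$ Boolean formulas $\varphi_1,\dots,\varphi_k$ so that a satisfiable formula remains whenever there was one. This implies P=NP. Indeed, to test a formula for satisfiability, substitute both values for its variables one at a time, and after each step prune the list of formulas to fewer than $k$.

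We may assume that some $\varphi_\ell$ is satisfiable, since otherwise any choice is correct.

*The system.* Call an integer $i$ *middle* if $k/3<i\le2k/3$. Then $k+1-i$ is middle too. For each $X\subseteq[k]$ of middle size, take $(|X|-1)!\,(k-|X|)!$ input bits of *type* $X$. Their total number is $\sum_{i\text{ middle}}k!/i\le k!$.

For $\ell\in[k]$, let $\chi^\ell$ be the input that equals $1$ exactly on the bits whose type contains $\ell$. It has $(k/3)(k-1)!=k!/3$ ones. Apply Fact 4 to a nondeterministic circuit accepting exactly those $\chi^\ell$ for which $\varphi_\ell$ is satisfiable. Let $M$ be the number of clauses, and put $Q=M\cdot k!$.

For each clause, take $k!$ tests allowing its seven satisfying patterns. For each input bit, take $M$ tests that read only this bit and allow both values. The variable of pattern $1$ in such a one-bit test is called a *port*, and it inherits the type of the bit. There are $Q$ clause tests, at most $Q$ ports, and at most $9Q$ variables. Build the network $H$ of the system (4.2)–(4.3).

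*The instance.* For each permutation $\rho$ of $[k]$, add $M$ cycles

$$r\to w_1\to\dots\to w_k\to r$$

on new nodes. We call these $Q$ cycles *lines*, and we give $w_i$ the *label* $\rho(i)$. For each line and each middle $i$, add

- an *exit* arc $(w_{i-1},b'_j)$ for every port $j$ of type $\{\rho(i),\dots,\rho(k)\}$;
- an *entry* arc $(b_j,w_{i+1})$ for every port $j$ of type $\{\rho(1),\dots,\rho(i)\}$.

Extend $\mathcal S$ to $\mathcal S'$ by adding $\{b_j\}$ and $\{b'_j\}$ for all ports and $\{w_1\}$ for all lines. Make these nodes mandatory. The other line nodes have penalty $\kappa_2$, and the remaining nodes $b_j,b'_j$ have zero penalty. The cost of an arc is the number of sets of $\mathcal S'$ it enters. The number $L_0=|\mathcal S'|$ satisfies $Q\le L_0\le C_1Q$. Since $k$ is a constant, the construction takes polynomial time.

*A cheap solution.* Let $\varphi_\ell$ be satisfiable. Call a port *$\ell$-active* if its type contains $\ell$; there are $Q/3$ such ports. Extend $\chi^\ell$ to a satisfying assignment and take the walk of Lemma 3(a). Among the ports, it misses the nodes $b_j,b'_j$ of exactly the $\ell$-active ones.

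Add in full every line on which $\ell$ is not in a middle position. On a line with $\ell$ in a middle position $i$, add instead the cycles

$$r\to w_1\to\dots\to w_{i-1}\to b'_j\to r,\qquad r\to b_{j'}\to w_{i+1}\to\dots\to w_k\to r,$$

where $j,j'$ are ports of the appropriate types.

For each $X\ni\ell$ of middle size, exactly $M(|X|-1)!\,(k-|X|)!$ of these lines have $\{\rho(1),\dots,\rho(i)\}=X$. Equally many have $\{\rho(i),\dots,\rho(k)\}=X$. This is also the number of ports of type $X$. So both nodes of each $\ell$-active port can be used exactly once. The resulting walk enters each set of $\mathcal S'$ once and skips $Q/3$ line nodes. Therefore,

$$\mathrm{PCATSP}^*\le L_0+\kappa_2Q/3.$$

*Frequent labels.* Let $U$ satisfy (5.5). Then $\Psi_\alpha(U)\le\alpha(1+2\kappa_2)L_0$, so $U$ contains all mandatory nodes. Take an integer circulation $z$ of cost $\mathrm{ATSP}(U)=L_0+s$ serving $U$, where $s=s(\mathcal S')\ge0$. Let $\nu_\ell$ be the number of line nodes of label $\ell$ outside $U$. We have $\alpha s+\kappa_2\sum_\ell\nu_\ell\le2\alpha\kappa_2L_0$, and hence

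$$s\le2\kappa_2C_1Q=\frac Q{6C_2},\qquad\sum_\ell\nu_\ell\le2\alpha C_1Q.\tag{5.6}$$

Call $\ell$ *frequent* if $\nu_\ell\ge Q/6$. By (5.6), at most $12\alpha C_1<k$ labels are frequent. We discard a formula whose index is not frequent; this choice depends on $U$ alone. It remains to show that some satisfiable formula has a frequent index.

*Decoding.* Lemma 3(b) gives a $0/1$ vector $\xi$ with $\operatorname{err}(\xi)\le Ds$. Call a test *good* if it satisfies (4.2) and $\xi^1_\sigma=f_\sigma$ in all its slots. By Lemma 4 and integrality, at most $\operatorname{err}(\xi)+Z\le4\Delta Ds$ tests are not good.

Give each bit the value $\min\{f,1\}$. This assignment agrees with the pattern chosen by $\xi$ in every good test. So it violates at most a fraction $4\Delta Ds/Q$ of the clauses. By Fact 4, its input part is within relative distance $4\Delta Ds/(\gamma Q)$ of some $\chi^\ell$ with $\varphi_\ell$ satisfiable.

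Fix this $\ell$, and call the $\ell$-active ports simply active. With at most $8\Delta Ds/\gamma$ exceptions, $\xi_j=1$ for the active ports and $\xi_j=0$ for the inactive ones.

For a port $j$, let $P_j=z[b'_j]-t'_j$ be the flow on its exit arcs, and let $E_j=z[b_j]-t_j$ be the flow on its entry arcs. Both are non-negative, so

$$|P_j-\xi_j|\le s(b'_j)+|t_j-t'_j|,\qquad|E_j-\xi_j|\le s(b_j).$$

By Lemma 3(b), these right-hand sides sum to at most $s$ over all ports. Therefore,

$$\sum_{j\text{ active}}P_j-\sum_{j\text{ inactive}}E_j\ge\frac Q3-\frac{8\Delta Ds}\gamma-s.\tag{5.7}$$

Finally, consider a line with $\ell$ in position $i$. All its exit arcs to active ports start in $\{w_1,\dots,w_{i-1}\}$. All its entry arcs ending in $\{w_2,\dots,w_i\}$ come from inactive ports. By flow conservation, its exit flow to active ports minus its entry flow from inactive ports is at most $z[w_1]-z[w_i]$. This is at most $s(w_1)$ if $w_i\in U$, and at most $s(w_1)+1$ otherwise.

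Summing over the lines, we bound the left-hand side of (5.7) by $s+\nu_\ell$. By (5.6),

$$\nu_\ell\ge Q/3-C_2s\ge Q/6,$$

so $\ell$ is frequent. Theorem 4 is proved. □

**Remark 1.** Theorem 1 matches Theorems 2 and 3 up to the value of the additive constant. Theorem 4 is also tight in order, since selecting the nodes visited by any fixed-ratio PCATSP algorithm gives $\Psi_\alpha(U)=O(\alpha)\,\mathrm{PCATSP}^*$. For the subroutine guarantee $22+\varepsilon$ used in [19], node selection can improve the LP-relative ratio $23+\varepsilon$ to $22.51$, but not to $22.08$. For the guarantee of [10], the corresponding numbers are $12.77$ and $12.34$.

**Remark 2.** A subroutine restricted only by its guarantee can come arbitrarily close to the cost $\Phi_\alpha(U)$ or $\Psi_\alpha(U)$. Attach a new mandatory node to $r$ by a two-arc cycle of small length $\eta$. Tours in [19] may repeat arcs, so the subroutine may traverse this cycle until its cost is within $\eta$ of the permitted bound.

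## 6. Conclusion

We have shown that selecting nodes and calling an ATSP algorithm, charged at its worst-case guarantee, cannot preserve the approximation ratio. For an LP-relative subroutine, the best additive loss with respect to the standard relaxation lies between $1/12$ and $1/2+1/(12\alpha)$. Unless P=NP, a constant loss persists for all polynomial-time rules with respect to the optimum, and it grows linearly in $\alpha$ without the LP-relative hypothesis.

The exact additive constant remains open. It is also open whether reductions that modify the graph can avoid the loss, and whether the standard relaxations of the PCATSP and the ATSP have the same integrality gap.
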